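# Providence Restarted: a Short Proof of the Risk Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A Risk-Limiting Audit (RLA) checks an election result against a random sample of paper ballots, and confirms a wrong result with probability at most $\alpha$. Broadrick, Vora and Zagórski showed that their ballot polling audit Providence has this guarantee even when an adversary picks each round size after seeing the earlier rounds. We give a short, self-contained proof of their theorem. After an inconclusive first round, the rest of a Providence audit is another Providence audit with a different risk limit. An induction over all risk limits at once then reduces the theorem to one sum over first-round tallies. The proof uses no auxiliary lemmas, no monotonicity of the stopping rule and no martingale theory.

## 1 Introduction

Post-election audits exist so that the public need not trust the software that counted the votes. With a risk-limiting audit [7], part of that trust moves to a theorem, which says that the stopping rule rarely confirms a wrong outcome. The proof of such a theorem should be easy to check.

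We give such a proof for Providence [4], which has been piloted in Rhode Island and is available in the audit software Arlo.

### 1.1 Background

A ballot polling audit draws random ballots in rounds. After each round it either confirms the announced outcome or asks for more ballots. Bravo [8] decides using a likelihood ratio. Minerva [13] uses a ratio of tail probabilities, which saves ballots when rounds are large, but its guarantee is proved for a round schedule fixed in advance. Providence multiplies the likelihood ratio of the earlier rounds by the tail ratio of the current one, and allows round sizes to be chosen along the way.

### 1.2 The Proof in the Literature

Theorem 1 of [4] states that Providence is risk-limiting, and Lemma 1 there states this for adversarial round sizes. The argument first shows that the stopping tallies of each round are exactly those at or above a threshold. It then compares, under two hypotheses, the joint probabilities of consecutive cumulative tallies, and sums over tallies and rounds. The two statements rest on seven auxiliary lemmas, two of which are imported from [13].

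Our numbering and comparisons refer to the October 2022 text of [4]. The theorem also appears in the proceedings version and in a thesis [3], whose proofs we have not compared with that text. We know of no earlier proof by a different method.

### 1.3 Our Contributions

We provide the following:

1. A short proof that Providence is risk-limiting. It covers every risk limit, any number of rounds, and every way of choosing round sizes from the ballots already drawn.
2. Two further bounds from the same induction. One covers elections that the announced winner actually lost. The other recovers the round-by-round inequality obtained inside the proof in [4].

### 1.4 Organization

Section 2 credits related work and sets up the model. Section 3 contains the proof, and Section 4 compares it with the original. We conclude in Section 5. Appendix A proves the two further bounds, which the main proof does not use.

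## 2 Related work

The audit and the theorem are due to Broadrick, Vora and Zagórski [4]. From their proof and that of Minerva [13] we keep one step: reading the stopping condition at the smallest stopping tally as an inequality between two tails. The comparison of stopping probabilities under two hypotheses goes back to Wald [12].

Treating the remainder of an experiment as a new test, at a level determined by the data so far, is a standard idea in adaptive clinical trials. It appears as the conditional error function of Proschan and Hunsberger [10], the recursive combination tests of Brannath, Posch and Bauer [2], and the conditional rejection probability principle of Müller and Schäfer [9]. Koning and van Meer [6] and Brannath and Fischer [1] connect it to anytime-valid testing. Our induction follows this pattern, as does a familiar elementary proof of Ville's inequality [11].

A two-part sum like our (4) occurs in Fischer and Ramdas's work on overshoot [5, Eq. (15)], for a different test. Their Proposition 3 is an analogue of our Lemma 1. Our contribution is to observe that Providence already has this recursive structure, and that its risk limit follows directly from it. We use none of the cited results in our proofs.

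The model below is that of [4]. There are two candidates, and ballots are drawn uniformly with replacement. The draws are therefore independent bits, with 1 meaning a vote for the announced winner. The *tally* of a sample is its number of ones. A draw equals 1 with probability $p_0$ under the null hypothesis $H_0$ (a tie), and with probability $p_a$ under the alternative $H_a$ (the announced result). We fix $0<p_0<p_a<1$ and write

$$
b_0(k,n)=\binom nk p_0^k(1-p_0)^{n-k},\qquad b_a(k,n)=\binom nk p_a^k(1-p_a)^{n-k}.
$$

A *strategy* is a function $s$ from finite bit strings to nonnegative integers. If the audit is still running and the ordered sample so far is $x$, the next round consists of $s(x)$ new draws. The value $s(x)=0$ means that the audit is abandoned for a hand count and never outputs *Correct*. A fixed round schedule is a special case of a strategy.

**Definition 1 (Strategy-Proof $\alpha$-RLA).** An audit is a strategy-proof $\alpha$-RLA if, for every strategy,

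$$
\Pr[\text{the audit outputs Correct}\mid H_0]\le\alpha .
$$

This also covers adversaries who use private randomness independent of the draws: fix the randomness, apply the bound, and average.

**Definition 2 (Bravo and Minerva Ratios).** For $0\le k\le n$,

$$
\sigma(k,n)=\frac{b_a(k,n)}{b_0(k,n)}=\Big(\frac{p_a}{p_0}\Big)^{k}\Big(\frac{1-p_a}{1-p_0}\Big)^{n-k},
\qquad
\tau_1(k,n)=\frac{\sum_{i=k}^n b_a(i,n)}{\sum_{i=k}^n b_0(i,n)} .
$$

## 3 Providence

We recall the stopping rule and then prove its risk limit.

### 3.1 Definition

Let $n_j$ and $k_j$ be the cumulative sample size and tally after round $j$, with $n_0=k_0=0$.

**Definition 3 ($\alpha$-Providence [4]).** The audit stops and outputs *Correct* after the first round $j$ for which

$$
\alpha\,\sigma(k_{j-1},n_{j-1})\;\tau_1(k_j-k_{j-1},\,n_j-n_{j-1})\ \ge\ 1. \tag{1}
$$

This is the condition $\omega_j\ge1/\alpha$ of [4]. It includes their case $j=1$ because $\sigma(0,0)=1$. The rule makes sense for every $\alpha>0$, and we allow $\alpha\ge1$ for the sake of the induction.

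### 3.2 Risk-Limiting Property: Proof

**Theorem 1.** *For every $\alpha>0$, $\alpha$-Providence is a strategy-proof $\alpha$-RLA.*

*Proof.* Let $R_J(\alpha,s)$ be the probability under $H_0$ that $\alpha$-Providence with strategy $s$ outputs *Correct* within $J$ rounds. The risk is its limit as $J\to\infty$. We show by induction on $J$ that $R_J(\alpha,s)\le\alpha$ for all $\alpha>0$ and all $s$. This is clear if $J=0$ or if $s$ draws no ballots. So let $J\ge1$, and let $n\ge1$ be the size of the first round.

Let $c$ be the smallest first-round tally that stops the audit, or $c=n+1$ if there is none. Then

$$
\sum_{k\ge c}b_0(k,n)\ \le\ \alpha\sum_{k\ge c}b_a(k,n), \tag{2}
$$

because this is either the stopping condition $\alpha\,\tau_1(c,n)\ge1$ or the statement $0\le0$.

Now condition on a first-round sample $x$ with tally $k<c$. The audit continues, on independent new draws, with the strategy $y\mapsto s(xy)$. For $j\ge2$, the formula for $\sigma$ gives

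$$
\alpha\,\sigma(k_{j-1},n_{j-1})=\big[\alpha\,\sigma(k,n)\big]\;\sigma(k_{j-1}-k,\;n_{j-1}-n). \tag{3}
$$

Substituting (3) into (1) shows that rounds $2,3,\dots$ form a Providence audit with risk limit $\alpha\,\sigma(k,n)$. By induction, it outputs *Correct* within $J-1$ rounds with probability at most $\alpha\,\sigma(k,n)$.

For first-round tallies $k\ge c$, bound the conditional probability by 1. Using $b_0\,\sigma=b_a$ and (2),

$$
\begin{aligned}
R_J(\alpha,s)\ &\le\ \sum_{k<c}b_0(k,n)\,\alpha\,\sigma(k,n)+\sum_{k\ge c}b_0(k,n)\\
&\le\ \alpha\sum_{k<c}b_a(k,n)+\alpha\sum_{k\ge c}b_a(k,n)\ =\ \alpha. \qquad\blacksquare
\end{aligned}
\tag{4}
$$

### 3.3 Resistance to an adversary choosing round sizes

Theorem 1 contains both Theorem 1 and Lemma 1 of [4]. The adversary needs no separate treatment. Whatever it does after the first round is again a strategy, and the induction hypothesis covers all strategies. Its choices may depend on the entire history, including the order of the ballots.

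As a toy example, take $p_0=0.5$, $p_a=0.9$, $\alpha=0.1$ and a first round of 7 ballots. Here $c=6$.

- Tallies 6 and 7 have total probability $0.0625$ under $H_0$, and the proof charges all of it as risk.
- A tally of 5 restarts the audit with risk limit about $0.076$, a tally of 4 with risk limit about $0.0084$, and so on. Weighted by their probabilities under $H_0$, these limits add up to less than $0.015$.

The risk is thus below $0.078$, however the later rounds are chosen.

### 3.4 Two further bounds

In [4] the tie is taken to be the hardest wrong outcome to detect, on the basis of earlier work. Our induction handles the other wrong outcomes directly.

**Lemma 1.** *Suppose each draw equals 1 with probability $p\le p_0$. For every $\alpha>0$ and every strategy, $\alpha$-Providence outputs Correct with probability at most $\alpha$.*

The proof in [4] passes through a comparison of the two hypotheses in each round. We do not need that comparison, but the restart recovers it.

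**Lemma 2.** *Let $S_j$ be the event that $\alpha$-Providence outputs Correct in round $j$. For every $\alpha>0$, every strategy and every $j\ge1$,*

$$
\Pr[S_j\mid H_0]\le\alpha\Pr[S_j\mid H_a].
$$

Both proofs are in Appendix A.

## 4 Comparison with the original proof

The table lists the ingredients of the original argument and what becomes of each.

| Ingredient of [4] | In Section 3.2 |
|---|---|
| $\sigma$ is increasing, tail sums preserve increasing ratios, and so $\tau_1$ is increasing (Lemmas 3–5) | Not needed |
| Stopping is equivalent to reaching a threshold (Lemmas 6 and 7) | Not needed |
| The likelihood ratio of a multi-round history equals $\sigma$ (Lemma 8) | Only the one-round definition $\sigma=b_a/b_0$ is used |
| Markov-like property of the thresholds (Lemma 9) | Replaced by the law of exponents (3) |
| Joint probabilities of consecutive tallies, summed over tallies and rounds | One sum over the first-round tally |

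Two changes account for the savings.

**First, an upper bound on risk does not require knowing which tallies stop the audit.** The original proof identifies an upper tail with the event of stopping, and it needs monotonicity to do so. We use only that tallies below $c$ do not stop the audit, which holds by the choice of $c$. Tallies from $c$ upward are charged in full, whether they stop it or not. Indeed, Section 3.2 never uses the assumption $p_0<p_a$, without which Lemmas 3 and 5 of [4] are false.

**Second, letting $\alpha$ vary removes the history.** The first round affects the later stopping rule only through the number $\alpha\,\sigma(k,n)$. We therefore never describe the distribution of the tally in a later round, which depends on the adversary's choices and on the audit not having stopped. Nor do we run the audit under $H_a$. It is enough that the numbers $b_a(k,n)$ sum to 1.

## 5 Conclusion

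A round of Providence spends part of the risk limit on stopping and passes at most the remainder, on average, to a new Providence audit. Inequality (4) verifies this, and induction gives the risk limit against every choice of round sizes. Like the original theorem, the result concerns sampling with replacement.

## References

[1] W. Brannath and L. Fischer. Anytime-valid testing with e-values and confirmatory adaptive designs. arXiv:2606.00878, 2026.

[2] W. Brannath, M. Posch, and P. Bauer. Recursive combination tests. *Journal of the American Statistical Association*, 97:236–244, 2002.

[3] O. Broadrick. *Risk-limiting audit Providence and round size considerations*. Thesis, The George Washington University.

[4] O. Broadrick, P. L. Vora, and F. Zagórski. Providence: a flexible round-by-round risk-limiting audit. arXiv:2210.08717, October 2022. Proceedings version in *32nd USENIX Security Symposium*, 2023.

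[5] L. Fischer and A. Ramdas. Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076, version of September 2025.

[6] N. W. Koning and S. van Meer. Anytime validity is free: inducing sequential tests. arXiv:2501.03982, 2025.

[7] M. Lindeman and P. B. Stark. A gentle introduction to risk-limiting audits. *IEEE Security & Privacy*, 10(5):42–49, 2012.

[8] M. Lindeman, P. B. Stark, and V. S. Yates. BRAVO: Ballot-polling risk-limiting audits to verify outcomes. In *EVT/WOTE*, 2012.

[9] H.-H. Müller and H. Schäfer. A general statistical principle for changing a design any time during the course of a trial. *Statistics in Medicine*, 23:2497–2508, 2004.

[10] M. A. Proschan and S. A. Hunsberger. Designed extension of studies based on conditional power. *Biometrics*, 51:1315–1324, 1995.

[11] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

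[12] A. Wald. Sequential tests of statistical hypotheses. *The Annals of Mathematical Statistics*, 16(2):117–186, 1945.

[13] F. Zagórski, G. McClearn, S. Morin, N. McBurnett, and P. L. Vora. Minerva – an efficient risk-limiting ballot polling audit. In *30th USENIX Security Symposium*, pages 3059–3076, 2021.

## A Proofs

*Proof of Lemma 1.* Repeat the induction of Theorem 1, with $R_J$ now computed for draws that equal 1 with probability $p$. With $n$ and $c$ as before, put

$$
f(k)=\begin{cases}\min\{1,\ \alpha\,\sigma(k,n)\}&\text{if }k<c,\\ 1&\text{if }k\ge c.\end{cases}
$$

Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $K_q$ count the indices $i$ with $U_i<q$. Then $K_q$ is binomial with parameters $n$ and $q$, and $K_p\le K_{p_0}$.

The restart (3) and the induction hypothesis give $R_J(\alpha,s)\le\mathbb E f(K_p)$. Since $p_a>p_0$, the formula for $\sigma(k,n)$ is increasing in $k$, so $f$ is nondecreasing. Hence

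$$
R_J(\alpha,s)\le\mathbb E f(K_{p_0})\le\sum_{k<c}b_0(k,n)\,\alpha\,\sigma(k,n)+\sum_{k\ge c}b_0(k,n)\le\alpha,
$$

where the last step is the second line of (4). $\blacksquare$

*Proof of Lemma 2.* We use induction on $j$, for all $\alpha$ and all strategies. If no ballots are drawn, both sides are zero. Otherwise let $n$ be the size of the first round.

For $j=1$, put

$$
D(k)=\sum_{i=k}^n\big(\alpha\,b_a(i,n)-b_0(i,n)\big),\qquad D(n+1)=0 .
$$

A tally $k\le n$ stops the audit exactly when $D(k)\ge0$. Split the stopping tallies into maximal runs $u,u+1,\dots,v$ of consecutive integers. Each run satisfies $D(u)\ge0\ge D(v+1)$. Its contribution to $\alpha\Pr[S_1\mid H_a]-\Pr[S_1\mid H_0]$ is $D(u)-D(v+1)$, which is nonnegative.

For $j\ge2$, let $x$ be a first-round sample that does not stop the audit, and let $k$ be its tally. The restart (3) and the induction hypothesis give

$$
\Pr[S_j\mid x,H_0]\le\alpha\,\sigma(k,n)\Pr[S_j\mid x,H_a].
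$$

Multiply by $\Pr[x\mid H_0]$, use $\Pr[x\mid H_0]\,\sigma(k,n)=\Pr[x\mid H_a]$, and sum over all such $x$. $\blacksquare$
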